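# Trusting: Near the critical trustworthiness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Meylahn, den Boer and Mandjes, myopic Bayesian agents with a common Beta prior repeatedly decide whether to keep trusting an institution. Their results for two agents who see only each other's actions come from simulation. We analyse any fixed number $n\ge2$ of such agents, all observing one another, as the distance $\varepsilon$ between the true and the critical trustworthiness tends to zero.

We prove that, until somebody quits, the agents follow an asymptotically square-root boundary. The probability that nobody ever leaves a trustworthy institution is $\varepsilon^{\eta_n+o(1)}$. The expected time of the first departure, given that there is one, is $\varepsilon^{\eta_n-2+o(1)}$. For two agents the same laws hold for each individual. The exponent $\eta_n$ is given by an explicit equation and is strictly less than 1, which is its value for a single agent and for agents who share their experiences. Hence, close enough to the critical value, observing actions preserves justified trust better than sharing experiences does. It also keeps agents with an untrustworthy institution for longer than they would stay alone.

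**Keywords.** trust, social learning, critical exponent, free boundary, random walk

## 1 Introduction

A person who sees her peers continue to trust an institution learns that their experiences have not been too bad. She therefore tolerates worse experiences herself, which makes her own continued trust less informative to them. We ask where this feedback settles, and how it affects the probability and timing of a loss of trust.

We use the model of Meylahn, den Boer and Mandjes [1]. For one agent they derive the quitting probability and the conditional expected quitting time when either the cost or the reward equals one. For two agents they simulate both quantities, under observable rewards (OR) and under observable actions (OA). They conclude that communication improves both measures, and they find a setting in which OA gives a lower quitting probability than OR. They also ask what happens in larger groups.

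### 1.1 Related literature

**1.1.1 Learning from actions.** Rosenberg, Solan and Vieille [2] prove that equilibria of a two-player exit game with private payoffs use cutoffs. Murto and Välimäki [3] show in another exit game that observational learning makes players stay longer. Harel et al. [4] describe a unanimous history of myopic agents by deterministic thresholds on independent walks, and our Lemma 2 uses the same device. The information carried by the absence of a decision is also studied in [5, 6]. These papers have two states of the world. Here the trustworthiness ranges over an interval and can be arbitrarily close to the point of indifference.

For failures of greedy learning with public rewards, see [7, 8]. The martingale argument in Lemma 1 is classical and also appears in [8].

**1.1.2 Random walks and moving boundaries.** Power laws for survival within square-root boundaries go back to Breiman [9] and Greenwood and Perkins [10]; see also Denisov et al. [11]. There the boundary is given in advance. Ours is determined by the law of the walk conditioned not to have crossed it, and the main difficulty is to prove that it has an asymptotic shape. We use sign-change arguments from total positivity [12, 13] and a skewness inequality of the kind studied by Ellis, Monroe and Newman [14].

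### 1.2 Contribution

For the two-agent OA model we determine the critical exponents of both quantities studied in [1], for every cost, reward and prior allowed in §2. For every $n\ge2$ we determine the asymptotic quitting boundary before the first departure, and the exponents of that departure. This gives lower bounds for each individual agent.

Two conclusions follow near the critical trustworthiness. First, the advantage of OA over OR, which appears in [1] as an exception, holds for all these parameters. Second, the finding that communication shortens relationships with untrustworthy institutions fails for OA.

### 1.3 Organisation of paper

§2 defines the model. §3 treats the single agent and the OR model, §4 presents the results for the OA model, and §5 discusses them. Proofs are in Appendix A.

## 2 Model

There are $n$ agents and an institution with trustworthiness $\vartheta\in(0,1)$. If agent $i$ places trust in round $t$, she observes an outcome $X_{i,t}$. The outcomes are independent Bernoulli$(\vartheta)$ variables. A success earns $r>0$ and a failure costs $c>0$. The agents share a Beta$(\alpha,\beta)$ prior with density $\pi$, where $\alpha,\beta\ge1$. Put
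$$p=\theta_{\rm crit}=\frac c{c+r},\qquad \sigma^2=p(1-p),\qquad a=\alpha-p(\alpha+\beta).$$
We assume $a\ge0$, so that everybody places trust in round 1.

Let $\hat\vartheta_{i,t}$ be the posterior mean of agent $i$ at the end of round $t$. Her last round of placing trust is
$$\tau_i=\inf\{t\ge1:\hat\vartheta_{i,t}<p\}.$$
In the **OR model** she conditions on all outcomes observed so far by anybody. In the **OA model** she conditions on her own outcomes and on everybody's actions in rounds $1,\dots,t$. As in [1], a decision to quit taken at the end of round $t$ thus enters the others' estimates at the end of round $t+1$. The decision rule is common knowledge.

### 2.1 Quantities of interest

We study
$$p_{\rm quit}=\mathbb P_\vartheta(\tau_i<\infty),\qquad q=\mathbb E_\vartheta[\tau_i\mid\tau_i<\infty],\qquad T=\min_i\tau_i .$$
Write $\varepsilon=|\vartheta-p|$, $S_{i,t}=\sum_{m\le t}X_{i,m}$ and $W_{i,t}=S_{i,t}-pt$. We drop $i$ for a generic agent. Positive constants $C$, and those implied by $\asymp$, may depend on $n,p,\alpha,\beta$ and may change from line to line.

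## 3 Trusting alone or with observable rewards

In the OR model all agents quit at the same time $\tau$. The single agent is the case $n=1$.

**Lemma 1 (Benchmark rates).**

(i) *In the OR model with $n\ge1$, we have $1-p_{\rm quit}\asymp\varepsilon$ as $\vartheta\downarrow p$, and $q\asymp\varepsilon^{-1}$ as $\vartheta\uparrow p$.*

(ii) *For all $x\ge0$, $m\ge1$ and $\vartheta$,*
$$\mathbb P_\vartheta(x+W_j\ge0\ \text{ for all } j\le m)\le C(1+x)\big((\vartheta-p)^++m^{-1/2}\big).$$

## 4 Trusting with observable actions

From now on $n\ge2$.

### 4.1 Model re-interpretation

Until the first departure the agents behave as independent walks above a deterministic boundary. Set $f_0=1$ and define recursively
$$b_t=\min\Big\{x\in\{0,\dots,t\}:\int_0^1(\theta-p)\,\theta^x(1-\theta)^{t-x}f_{t-1}(\theta)^{n-1}\pi(\theta)\,d\theta\ge0\Big\},\tag{1}$$
$$\mathcal E_t=\{S_m\ge b_m\text{ for all }1\le m\le t\},\qquad f_t(\theta)=\mathbb P_\theta(\mathcal E_t).$$

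**Lemma 2 (Thresholds).** *The thresholds are well defined and $b_t\le\lceil pt\rceil$. On $\{T\ge t\}$, we have $\tau_i=t$ if and only if $S_{i,t}<b_t$. In particular, $\mathbb P_\vartheta(T>t)=f_t(\vartheta)^n$.*

### 4.2 Results

For $\nu\in(0,1)$ let
$$\Phi_\nu(y)=\int_0^\infty\big(1-e^{-xy-x^2/2}\big)\,x^{-1-\nu}\,dx .$$
This function is strictly increasing, concave and positive at $0$. It therefore has a unique zero, which we write as $-\kappa(\nu)<0$. Consider the equation
$$\int_{\mathbb R}\mu\,e^{-\kappa(\nu)\mu-\mu^2/2}\Big(\int_{-\kappa(\nu)}^\infty\Phi_\nu(y)\,e^{-(y-\mu)^2/2}\,dy\Big)^{n-1}d\mu=0.\tag{2}$$
It does not involve $c,r,\alpha$ or $\beta$.

**Theorem 3 (Square-root boundary).** *For each $n\ge2$, equation (2) has exactly one solution $\nu_n\in(0,1)$. Put $\kappa_n=\kappa(\nu_n)$ and $\eta_n=n\nu_n$. Then:*

(i) *$b_t=pt-(\kappa_n+o(1))\,\sigma\sqrt t$ as $t\to\infty$;*

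(ii) *$Q(t):=\mathbb P_p(T>t)$ is regularly varying with index $-\eta_n/2$;*

(iii) *$0<\eta_n<1$.*

A numerical evaluation, not used in the proofs, gives $\kappa_2\approx0.81$ and $\eta_2\approx0.96$.

The proof passes to a scaling limit and examines a time at which the rescaled boundary is extremal. The agents' indifference condition bounds the rate of quitting at that time from one side. Comparison with a stationary law bounds it from the other. The two bounds are compatible only if the law is itself stationary.

**Theorem 4 (Quitting near the critical trustworthiness).** *Consider the OA model with $n\ge2$, and let $t_\varepsilon=\lceil\varepsilon^{-2}\rceil$.*

(i) *The first departure satisfies*
$$\mathbb P_\vartheta(T=\infty)\asymp Q(t_\varepsilon)=\varepsilon^{\eta_n+o(1)}\qquad(\vartheta\downarrow p),$$
$$\mathbb E_\vartheta[T\mid T<\infty]\asymp t_\varepsilon Q(t_\varepsilon)=\varepsilon^{\eta_n-2+o(1)}\qquad(\vartheta\downarrow p\text{ or }\vartheta\uparrow p).$$

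(ii) *For $n=2$, in the same respective limits, $1-p_{\rm quit}\asymp Q(t_\varepsilon)$ and $q\asymp t_\varepsilon Q(t_\varepsilon)$.*

(iii) *For every $n\ge2$, in the same respective limits, $1-p_{\rm quit}\ge Q(t_\varepsilon)/C$ and $q\ge t_\varepsilon Q(t_\varepsilon)/C$.*

Since $\eta_n<1$, part (iii) and Lemma 1(i) immediately give the following.

**Corollary 5 (Comparison of the models).** *Fix $c,r,\alpha,\beta$ as in §2. Compare the OA model with $n\ge2$ agents to the OR model with any fixed number of agents, including one. Then*
$$\lim_{\vartheta\downarrow p}\frac{1-p_{\rm quit}^{\rm OA}}{1-p_{\rm quit}^{\rm OR}}=\infty,\qquad\lim_{\vartheta\uparrow p}\frac{q^{\rm OA}}{q^{\rm OR}}=\infty .$$
*Both ratios are at least $\varepsilon^{-(1-\eta_n)+o(1)}$.*

## 5 Discussion

### 5.1 General conclusions

A single agent tolerates a bounded shortfall of successes. An agent who sees all her peers stay tolerates a shortfall of order $\sqrt t$. This patience preserves trust in an institution that barely deserves it, and prolongs trust in one that narrowly does not.

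There is no conflict with the simulated values in [1], all of which have $\varepsilon>0.04$. For two agents $1-\eta_2$ is small, so the ratios in Corollary 5 grow slowly.

### 5.2 Future work

We have not identified the slowly varying factor in $Q$, nor how small $\varepsilon$ must be for the ratios in Corollary 5 to exceed one. For $n\ge3$ our bounds for an individual are one-sided. Matching them requires an analysis of the group that remains after the first departure.

## A Appendix: Proofs of results

### A.1 Proof of Lemma 1 (Benchmark rates)

(i) Let $V_t=\sum_iW_{i,t}$. The common estimate is $p+(a+V_t)/(\alpha+\beta+nt)$, so $\tau$ is the first time that $V_t<-a$. Thus $0<-V_\tau\le a+n$ when $\tau<\infty$. With probability bounded below, all outcomes up to $\tau$ are failures, and then $-V_\tau$ is a fixed positive number.

For $\vartheta<p$, Wald's identity gives $\mathbb E_\vartheta\tau=\mathbb E_\vartheta[-V_\tau]/(n\varepsilon)\asymp1/\varepsilon$.

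For $\vartheta>p$, let $\lambda>0$ solve $\mathbb E_\vartheta e^{-\lambda W_1}=1$. A Taylor expansion gives $\lambda\asymp\varepsilon$. The bounded martingale $e^{-\lambda V_{t\wedge\tau}}$ tends to $0$ on $\{\tau=\infty\}$. Hence
$$\mathbb P_\vartheta(\tau=\infty)=\mathbb E_\vartheta[e^{-\lambda V_\tau}-1;\tau<\infty]\asymp\varepsilon .$$

(ii) It suffices to treat $\vartheta$ in a right neighbourhood of $p$. Larger values are trivial, and smaller ones follow by monotonicity.

Let $G$ be the event in question and put $h(w)=1-e^{-\lambda(w+x+1)}$. The martingale $h(W_j)$, stopped when $x+W_j<0$, is nonnegative. So $\mathbb E_\vartheta[h(W_m);G]\le h(0)\le\lambda(1+x)$. Both $\mathbf 1_G$ and $h(W_m)^+$ are nondecreasing in the outcomes, so Harris's inequality gives
$$\mathbb P_\vartheta(G)\,\mathbb E_\vartheta h(W_m)^+\le\lambda(1+x).$$
Finally $\mathbb P_\vartheta(W_m\ge\sqrt m/C)\ge1/C$, so $\mathbb E_\vartheta h(W_m)^+\ge\min(1,\lambda\sqrt m)/C$. ∎

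### A.2 Proof of Lemma 2 (Thresholds)

Assume the assertions up to time $t-1$. On $\{T\ge t\}$, what agent $i$ knows about the others is exactly that each of their histories lies in $\mathcal E_{t-1}$. If $S_{i,t}=x$, her posterior density is therefore proportional to
$$\theta^x(1-\theta)^{t-x}f_{t-1}(\theta)^{n-1}\pi(\theta).$$
Its mean increases with $x$. Since $f_{t-1}$ is nondecreasing, the mean is at least $(\alpha+x)/(\alpha+\beta+t)$, which is at least $p$ when $x\ge pt$. This proves the assertions about $b_t$ and $\tau_i$. The product formula follows by independence. ∎

### A.3 Sign patterns

For measures on $\mathbb R$ write $\rho\preceq\rho'$ if $\rho'(I)\rho(I')\le\rho'(I')\rho(I)$ whenever the interval $I$ lies to the left of the interval $I'$. This is the likelihood ratio order: the ratio of the density of $\rho'$ to that of $\rho$ is nondecreasing. It ignores normalisation and passes to weak limits.

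A sequence or function *avoids* a sign pattern if there are no increasing arguments at which it takes those strict signs.

**Lemma 6 (Sign patterns).**

(i) *For any threshold sequence, raising thresholds raises the conditional law of $S_t$ given survival to time $t$ in the order $\preceq$, provided survival remains possible.*

(ii) *For integers $d$ and $j\le t$ of either sign, and any $w>0$, the function $f_t(\theta)-w\theta^d(1-\theta)^{j-d}$ avoids $(+,-,+,-)$ on $(0,1)$.*

*Proof.* Let the coefficient of $z^x$ in $N_t(z)$ count the surviving histories with $S_t=x$. Then $N_0=1$, and $N_t$ is obtained from $(1+z)N_{t-1}$ by deleting the terms of degree below $b_t$. We use two observations about coefficient sequences.

- Multiplication by $1+z$ creates no new alternating pattern, since the strict sign of a sum of adjacent coefficients is the sign of one of them.
- Making an initial segment nonpositive creates no new pattern that starts with $+$.

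If $N'_t$ belongs to higher thresholds, induction shows that the coefficients of $N'_t-wN_t$ avoid $(+,-)$ for every $w>0$. This is (i).

For (ii), consider $N_m(z)-wz^d(1+z)^{m-j}$ for $m\ge\max(j,0)$. At the first such $m$ it has at most one negative coefficient if $j\ge0$, and at most one positive coefficient if $j<0$. By the two observations, its coefficients avoid $(+,-,+,-)$ at $m=t$.

The coefficients therefore have at most three sign changes, and start with $-$ if they have three. By Descartes' rule of signs, the Laurent polynomial itself avoids $(+,-,+,-)$ on $(0,\infty)$. Substitute $z=\theta/(1-\theta)$ and multiply by $(1-\theta)^t$. ∎

### A.4 Scaling limits

Put
$$Y_t=\frac{W_t}{\sigma\sqrt t},\qquad k_t=\frac{pt-b_t}{\sigma\sqrt t},\qquad L=\liminf k_t,\qquad K=\limsup k_t .$$
Let $\rho_t$ be the law of $Y_t$ under $\mathbb P_p(\cdot\mid\mathcal E_t)$, and let $F_t(\mu)=f_t(p+\mu\sigma/\sqrt t)/f_t(p)$.

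Let $\gamma$ denote both the standard normal law and its density, let $Z\sim\gamma$, and put $e_\mu(y)=e^{\mu y-\mu^2/2}$. We identify a function $u\ge0$ with the measure $u\,d\gamma$. For nonzero $u\ge0$ of at most linear growth define
$$F_u(\mu)=\int e_\mu u\,d\gamma=\mathbb Eu(\mu+Z),\qquad J_\ell(u)=\int\mu\,e^{-\ell\mu-\mu^2/2}F_u(\mu)^{n-1}\,d\mu .$$
Both $F_u$ and $F_u'(\mu)=\mathbb E[Zu(\mu+Z)]$ grow at most linearly.

As $\ell$ increases, the mean of the density proportional to $e^{-\ell\mu-\mu^2/2}F_u^{n-1}$ decreases strictly from $+\infty$ to $-\infty$. So $\ell\mapsto J_\ell(u)$ has a unique zero $\Psi(u)$, where it changes from positive to negative. If $u\preceq\tilde u$, then $F_{\tilde u}/F_u$ is nondecreasing, because the kernel $e^{\mu y}$ is totally positive. Hence
$$u\preceq\tilde u\quad\Longrightarrow\quad\Psi(u)\le\Psi(\tilde u).\tag{3}$$

**Lemma 7 (Limit laws).** *The sequence $(\rho_t)$ is tight. Let $\mathcal U$ be its set of limit points.*

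(i) *Each limit point has a nondecreasing density $u(y)\le C(1+y^+)$ with respect to $\gamma$. If $\rho_t\to u$ along a subsequence, then along it $F_t\to F_u$ locally uniformly and $k_{t+1}\to\Psi(u)$.*

(ii) *$0<L\le K<\infty$.*

(iii) *For $u\in\mathcal U$, the function $(\log F_u)'$ is convex.*

*Proof.* (i) Let $e_{t,\mu}(y)$ be the likelihood ratio of $p+\mu\sigma/\sqrt t$ against $p$ for $t$ outcomes with $Y_t=y$. Then $F_t(\mu)=\int e_{t,\mu}\,d\rho_t$, and
$$e_{t,\mu}(y)=e^{(\mu+o(1))y-\mu^2/2+o(1)},\qquad e_{t,\mu}(y)\le e^{y^2-2\sigma^2(\mu-y)^2},\tag{4}$$
where the $o(1)$ terms do not depend on $y$. For the inequality, write the logarithm as $t$ times a difference of two relative entropies. Bound the first by the $\chi^2$ divergence and the second by Pinsker's inequality.

We claim that
$$F_t(\mu)\le C(1+\mu^+).\tag{5}$$
For $\mu\le0$ this is monotonicity. For $\mu>0$, Lemmas 2 and 6(i) bound $F_t(\mu)$ by the corresponding ratio for the thresholds $\lceil pm\rceil$. Apply Lemma 1(ii) to its numerator. For its denominator use the classical estimate $\mathbb P_p(W_m\ge0\text{ for all }m\le t)\asymp t^{-1/2}$ [15, §XII.7].

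By (4) and (5), every exponential moment of $\rho_t$ is bounded in $t$. This gives tightness and the convergence of $F_t$.

By Lemma 6(i), $\rho_t$ dominates the unconditioned law of $Y_t$. Each limit point thus dominates $\gamma$, so it has a nondecreasing density $u$. Moreover $u(y)\le2F_u(y)\le C(1+y^+)$.

Now suppose $\rho_{t-1}\to u$. In (1) take $x=pt-(\ell+o(1))\sigma\sqrt t$, substitute $\theta=p+\mu\sigma/\sqrt t$, and divide by $p^x(1-p)^{t-x}f_{t-1}(p)^{n-1}\pi(p)\sigma^2/t$. By (4), (5) and the boundedness of $\pi$, dominated convergence gives the limit $J_\ell(u)$. Taking $\ell$ on either side of $\Psi(u)$ shows that $k_t\to\Psi(u)$.

(ii) By (i), every subsequence of $(k_t)$ has a further subsequence converging to some $\Psi(u)$. So $(k_t)$ is bounded, and every $u\in\mathcal U$ vanishes below $-K$. Then $F_u$ is strictly increasing, so $J_0(u)>0$ and $\Psi(u)>0$. In particular $L>0$.

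(iii) Suppose $(\log F_u)'''<0$ on an interval. Let $P$ be the quadratic interpolating $\log F_u$ at three interior points of it. Then $F_u-e^P$ shows the pattern $(+,-,+,-)$.

Since $1+(\log F_u)''$ is the variance of a nondegenerate law, we can write $P(\mu)=P(0)+y\mu-s\mu^2/2$ with $s<1$. Take $j=\lfloor st\rfloor$ and $d=\lfloor pj+y\sigma\sqrt t\rfloor$. At $\theta=p+\mu\sigma/\sqrt t$,
$$\frac{\theta^d(1-\theta)^{j-d}}{p^d(1-p)^{j-d}}\to e^{y\mu-s\mu^2/2}.$$
Together with $F_t\to F_u$, this contradicts Lemma 6(ii). ∎

Let $U$ be the Ornstein–Uhlenbeck process with generator $\mathcal L=\frac12(\partial_y^2-y\partial_y)$. It is reversible with respect to $\gamma$.

**Lemma 8 (Limit dynamics).** *Every sequence $t_j\to\infty$ has a subsequence along which $(\rho_{\lfloor t_je^s\rfloor},k_{\lfloor t_je^s\rfloor})$ converges, locally uniformly in $s\in\mathbb R$, to a continuous path $(u_s,k(s))$ in $\mathcal U\times[L,K]$. Here $k(s)=\Psi(u_s)$, and $u_s$ vanishes below $-k(s)$.*

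*For $s<s'$, start $U$ from $u_s$ at time $s$ and kill it on the curve $-k$. Its law at time $s'$, given survival, is $u_{s'}$. Its survival probability is $\lim_jf_{\lfloor t_je^{s'}\rfloor}(p)/f_{\lfloor t_je^s\rfloor}(p)$.*

*Proof.* Suppose that $t\to\infty$, $t\le t'$, $t'/t\to1$ and $\rho_t\to u$. For $m\in[t,t']$, the law of $Y_m$ given $\mathcal E_t$ tends to $u$. By Lemma 6(i), every limit point of $\rho_m$ therefore dominates $u$. In the same way, $u$ dominates every limit point of $\rho_{t-1}$. By (3) and Lemma 7(i),
$$\limsup k_t\le\Psi(u)\le\liminf\min_{t<m\le t'}k_m .$$
The first inequality shows that $u$ vanishes below $-\Psi(u)$. The law $u$ has no atoms, and the walk moves by $o(\sqrt t)$ in probability during $[t,t']$. The second inequality thus gives $\mathbb P_p(\mathcal E_{t'}\mid\mathcal E_t)\to1$, and hence $\rho_{t'}\to u$.

By tightness and Lemma 7(i), the rescaled paths are therefore asymptotically equicontinuous. The Arzelà–Ascoli argument gives a continuous limit with $k(s)=\Psi(u_s)$.

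By Donsker's theorem, the future of $Y$ on the logarithmic time scale converges to $U$ started from $u_s$. The process $U$ stays above a given continuous curve on $[s,s']$ exactly when $U_s$ exceeds a finite random variable independent of $U_s$. Since $u_s$ is atomless with support unbounded above, survival is a continuity event of positive probability. The remaining assertions follow. ∎

### A.5 Proof of Theorem 3 (Square-root boundary)

**Step 1: stationary laws.** Integration by parts in $x$ gives $\mathcal L\Phi_\nu=-\frac\nu2\Phi_\nu$. For $\ell>0$, the value $\Phi_\nu(-\ell)$ tends to $+\infty$ as $\nu\downarrow0$ and to $-\infty$ as $\nu\uparrow1$. So $\ell=\kappa(\nu)$ for some $\nu$.

On $L^2((-\ell,\infty),\gamma)$ with a Dirichlet condition, $\mathcal L$ is self-adjoint with discrete spectrum and a simple top eigenvalue. The positive eigenfunction $\Phi_\nu$ is its ground state. Thus $\nu=\nu(\ell)$ is unique, and it decreases strictly in $\ell$ by domain monotonicity.

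Let $\varphi_\ell$ be the positive multiple of $\Phi_{\nu(\ell)}$ with $\int\varphi_\ell^+d\gamma=1$. For $\ell<m$, the Wronskian $\gamma(\varphi_\ell'\varphi_m-\varphi_\ell\varphi_m')$ decreases to $0$ on $(-\ell,\infty)$. It is therefore positive, and $\varphi_m^+\preceq\varphi_\ell^+$. By (3), the equation
$$\Psi(\varphi_\ell^+)=\ell\tag{6}$$
has at most one solution. This is equation (2) with $\ell=\kappa(\nu)$.

We next show that
$$\varphi_K^+\preceq u\preceq\varphi_L^+\qquad(u\in\mathcal U).\tag{7}$$
Take a path from Lemma 8 with $u_0=u$. After time $t_je^{-M}$, replace $k_m$ by $\max(k_m,K)$ or by $\min(k_m,L)$. Lemma 6(i) and Donsker's theorem give
$$\mathcal P^K_Mu_{-M}\preceq u\preceq\mathcal P^L_Mu_{-M},$$
where $\mathcal P^\ell$ is the semigroup of $U$ killed at or below $-\ell$. The $u_{-M}$ are bounded in $L^2(\gamma)$. Also $\int u_{-M}\varphi_\ell^+d\gamma\ge1$, since both factors are nondecreasing probability densities. By the spectral gap, $\mathcal P_M^\ell u_{-M}$ tends to $\varphi_\ell^+$ after normalisation as $M\to\infty$. This proves (7).

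Steps 2–4 show that both $K$ and $L$ solve (6). Let $\ell$ be either of them, and take a path from Lemma 8 with $k(0)=\ell$. Abbreviate
$$\nu=\nu(\ell),\quad\varphi=\varphi_\ell,\quad F=F_{u_0},\quad g(\mu)=e_\mu(-\ell),\quad\psi=u_0/\varphi\ \text{ on }(-\ell,\infty).$$
By (7), $\psi$ is nondecreasing if $\ell=K$ and nonincreasing if $\ell=L$. It suffices to show that $\psi$ is constant, since then $u_0=\varphi^+$.

**Step 2: a positive Wronskian.** Define
$$H(y)=\int\mu\,gF^{n-2}e_\mu(y)\,d\mu,\qquad A=\int\mu^2gF^{n-2}F'\,d\mu,\qquad B=-H(-\ell).$$
We have $H'>0$ and $\int Hu_0\,d\gamma=J_\ell(u_0)=0$. So $H$ has a unique zero $y_0>-\ell$, and $B>0$.

We claim that $H$ is convex on $[y_0,\infty)$. Fix $y\ge y_0$, and let $\mu$ have density $e^{-V}$ proportional to $gF^{n-2}e_\mu(y)$. Then $\mathbb E\mu\ge0$, and $V'$ is concave by Lemma 7(iii). Put $\xi=\mu-\mathbb E\mu$ and
$$P(\mu)=\xi^2-\frac{\mathbb E\xi^3}{\mathbb E\xi^2}\,\xi-\mathbb E\xi^2 .$$
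This quadratic has two real roots and is orthogonal to affine functions. If $h$ is the affine function agreeing with $V'$ at those roots, then $(V'-h)P\le0$ everywhere. Integration by parts gives
$$0\ge\mathbb E[V'P]=\mathbb EP'=-\mathbb E\xi^3/\mathbb E\xi^2 .$$
Thus $\mathbb E\xi^3\ge0$. With $\mathbb E\mu\ge0$ this gives $\mathbb E\mu^3\ge0$, that is, $H''(y)\ge0$.

It follows that
$$\Omega:=\tfrac12\gamma\,(H'\varphi-H\varphi')>0\quad\text{on }[-\ell,\infty).$$
This is immediate for $y\le y_0$. For $y>y_0$, convexity of $H$ and concavity of $\varphi$ give
$$\frac{H'}H\ge\frac1{y-y_0}>\frac1{y+\ell}\ge\frac{\varphi'}\varphi .$$

We have $\Omega'=\gamma\varphi(\mathcal LH+\frac\nu2H)$. Since $\mathcal Le_\mu=-\frac\mu2\partial_\mu e_\mu$ and $\int Hu_0\,d\gamma=0$, this yields $\int_{-\ell}^\infty\psi\,\Omega'\,dy=-A/2$.

Integrating the eigenvalue equation gives $\gamma(-\ell)\varphi'(-\ell)=\nu$, so $\Omega(-\ell)=\nu B/2$. Also $\psi\Omega\to0$ at infinity, because $|H|$ and $H'$ are at most $e^{y^2/4+O(y)}$ there. Provided $\psi(-\ell+)<\infty$, integration by parts gives
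$$\frac A{2B}-\frac\nu2\,\psi(-\ell+)=\frac1B\int_{(-\ell,\infty)}\Omega\,d\psi .\tag{8}$$

**Step 3: the killing rate forced by indifference.** For $\delta>0$ let $v_\delta$ be $u_{-\delta}$ divided by its probability of surviving until time $0$. The killed process then carries $v_\delta$ to $u_0$.

Let $\Lambda(ds)$ be the mass killed at time $s\in[-\delta,0]$, and let $\Lambda_\delta$ be its total. Continuity of $k$ and Lemma 7(i) give $\Lambda_\delta\to0$ as $\delta\downarrow0$. Optional stopping of the martingale $e_{\mu e^{(s+\delta)/2}}(U_s)$ gives
$$\begin{aligned}F_{v_\delta}(\mu)&=F(\mu e^{\delta/2})+\int_{-\delta}^0e_{\mu e^{(s+\delta)/2}}(-k(s))\,\Lambda(ds)\\&=F(\mu)+\tfrac\delta2\mu F'(\mu)+\Lambda_\delta\,g(\mu)+o(\delta+\Lambda_\delta).\end{aligned}$$
The remainder is also bounded by $C(\delta+\Lambda_\delta)(1+\mu^2)$, since $e_\mu(-k)\le e^{k^2/2}$ for all $\mu$. Dominated convergence gives
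$$J_\ell(v_\delta)=(n-1)\big(\tfrac12A\delta-B\Lambda_\delta\big)+o(\delta+\Lambda_\delta).$$
On the other hand $J_{k(-\delta)}(v_\delta)=0$. With $D=\int\mu^2gF^{n-1}d\mu>0$, the mean value theorem yields
$$(D+o(1))\,(k(-\delta)-\ell)=(n-1)\big(\tfrac12A\delta-B\Lambda_\delta\big)+o(\delta+\Lambda_\delta).\tag{9}$$
Since $L\le k(-\delta)\le K$, we obtain
$$\liminf_{\delta\downarrow0}\frac{\Lambda_\delta}\delta\ge\frac A{2B}\quad\text{if }\ell=K,\qquad\limsup_{\delta\downarrow0}\frac{\Lambda_\delta}\delta\le\frac A{2B}\quad\text{if }\ell=L.\tag{10}$$

Put $\omega_\delta=\sup_{-\delta\le s\le0}|k(s)-\ell|$. As $\Lambda_\delta$ is nondecreasing in $\delta$, (9) also gives $\omega_\delta=O(\delta+\Lambda_\delta)$. Therefore
$$\omega_\delta\sqrt\delta+\omega_\delta^2=o(\delta+\Lambda_\delta).\tag{11}$$

**Step 4: the killing rate forced by the density.** Let $z=-\ell\pm\omega_\delta$, and let $\zeta$ be the first time that $U\le z$. Reversibility and the martingale $e^{\nu s/2}\varphi(U_s)$ give
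$$\begin{aligned}\int_z^\infty\varphi(y)\,\mathbb P_y(\zeta>\delta)\,d\gamma&=\int_z^\infty\mathbb E_y[\varphi(U_\delta);\zeta>\delta]\,d\gamma\\&=e^{-\nu\delta/2}\int_z^\infty\Big(\varphi(y)-\varphi(z)\,\mathbb E_y[e^{\nu\zeta/2};\zeta\le\delta]\Big)d\gamma .\end{aligned}$$
Here $\int_z^\infty\mathbb P_y(\zeta\le\delta)\,d\gamma=O(\sqrt\delta)$, and $\varphi=O(\omega_\delta)$ between $z$ and $-\ell$. By (11),
$$\int\varphi^+(y)\,\mathbb P_y(\zeta\le\delta)\,d\gamma=\tfrac\nu2\delta+o(\delta+\Lambda_\delta).\tag{12}$$

Fix a continuity point $y_1>-\ell$ of $\psi$. Starting points above $y_1$ contribute $o(\delta)$ both to (12) and to $\Lambda_\delta$. Also $v_\delta(y_1)\to u_0(y_1)$, by weak convergence and monotonicity of the densities.

*Case $\ell=K$.* By (7), $v_\delta\le(\psi(y_1)+o(1))\varphi^+$ on $(-\infty,y_1]$. A killed path must visit $(-\infty,-\ell+\omega_\delta]$. So (12) gives $\limsup\Lambda_\delta/\delta\le\frac\nu2\psi(y_1)$. Letting $y_1\downarrow-\ell$ and using (10), we see that the left side of (8) is nonpositive. Since $\Omega>0$ and $\psi$ is nondecreasing, $\psi$ is constant.

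*Case $\ell=L$.* By (7), $v_\delta\ge(\psi(y_1)+o(1))\varphi^+$ on $(-\infty,y_1]$. A path that reaches $-\ell-\omega_\delta$ is killed. So (12) gives $\liminf\Lambda_\delta/\delta\ge\frac\nu2\psi(y_1)$. By (10), $\psi(-\ell+)$ is finite and the left side of (8) is nonnegative. Since $\Omega>0$ and $\psi$ is nonincreasing, $\psi$ is constant.

**Step 5: convergence.** Both $K$ and $L$ solve (6). So (2) has exactly one solution and $K=L=\kappa_n$, which proves (i).

By (7), $\rho_t\to\varphi_{\kappa_n}^+$. Lemma 8 then gives $f_{\lfloor te^s\rfloor}(p)/f_t(p)\to e^{-\nu_ns/2}$ for every $s>0$. Since $Q(t)=f_t(p)^n$, part (ii) follows.

**Step 6: the exponent is below one.** Now $\ell=\kappa_n$ and $\nu=\nu_n$. Let $h=(\log F)'$, which is convex by Lemma 7(iii). It is not affine, since otherwise $\varphi^+d\gamma$ would be a Gaussian law.

Let $\mu$ have density proportional to $gF^{n-1}$. This density has full support, and its mean is zero by (6). The identity $\int(gF^{n-1})'d\mu=0$ and Jensen's inequality give
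$$\kappa_n=(n-1)\,\mathbb Eh(\mu)>(n-1)\,h(0).$$
Here $h(0)=\int y\varphi^+d\gamma$. Both $\varphi$ and $y+\kappa_n$ vanish at $-\kappa_n$, so the symmetry of $\mathcal L$ gives $\nu(h(0)+\kappa_n)=h(0)$. Hence $h(0)=\nu\kappa_n/(1-\nu)$. Substituting gives $1-\nu>(n-1)\nu$, that is, $\eta_n<1$. ∎

### A.6 Proof of Theorem 4 (Quitting near the critical trustworthiness)

Write $t=t_\varepsilon$. Let $R$ denote either $T$, or $\tau_1$ in the case $n=2$.

**Step 1: positions of the walks.** By Theorem 3(i), $W_{i,m}\ge-C\sqrt m$ for $m\le T$. By Lemma 2, an agent who quits at time $T$ has $W_{i,T}<0$.

Suppose $n=2$ and $\tau_2=T<\tau_1$. For $T<m\le\tau_1$, the tower property gives
$$\hat\vartheta_{1,m}-p=\frac{a+W_{1,m}+\overline W}{\alpha+\beta+m+T},$$
where $\overline W\in[-C\sqrt T,0]$ is agent 1's posterior mean of $W_{2,T}$. So she quits if $W_{1,m}<-a$, and she stays if $W_{1,m}\ge C\sqrt m$.

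**Step 2: times up to $t$.** We claim that
$$\mathbb P_\vartheta(R>m)\le CQ(m)\qquad(m\le t).\tag{13}$$
For $R=T$ this follows from (5) and the identity
$$\mathbb P_\vartheta(T>m)=Q(m)\,F_m\big((\vartheta-p)\sqrt m/\sigma\big)^n.\tag{14}$$

For $R=\tau_1$, apply Step 1, the strong Markov property at $T$, and Lemma 1(ii). For $1\le m\le t$ they give
$$\mathbb P_\vartheta(\tau_1>2m)\le\mathbb P_\vartheta(T>m)+Cm^{-1/2}\,\mathbb E_\vartheta\big[1+W_{1,T\wedge m}^+\big].$$
By Wald's identity and Step 1,
$$\mathbb E_\vartheta\big[1+W^+_{1,T\wedge m}\big]\le\varepsilon\,\mathbb E_\vartheta[T\wedge m]+C\,\mathbb E_\vartheta\sqrt{T\wedge m}\le C\sum_{j<m}\frac{Q(j)}{\sqrt{j+1}}\le C\sqrt m\,Q(m).$$
The last inequality is Karamata's theorem [15, §VIII.9], which applies because $\eta_n<1$. Since $Q(2m)\asymp Q(m)$, this proves (13).

**Step 3: times beyond $t$.** We claim that
$$\mathbb P_\vartheta(m<R<\infty)\le CQ(t)\,e^{-m/(Ct)}\qquad(m\ge t).\tag{15}$$
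The likelihood ratio of $\vartheta$ against $p$ for $j$ outcomes is $e^{\lambda W_j-jI}$, where $\lambda$ has the sign of $\vartheta-p$, $|\lambda|\asymp\varepsilon$ and $I\asymp\varepsilon^2$.

Let $\vartheta<p$. On $\{R>m\}$, agent 1 has seen $m$ outcomes, and $W_{i,m\wedge\tau_i}\ge-C\sqrt m$ for every $i$. Changing measure on the observed outcomes gives
$$\mathbb P_\vartheta(R>m)\le\mathbb P_p(R>t)\,e^{C\sqrt{m/t}-m/(Ct)} .$$
The proof of (13) also applies under $\mathbb P_p$. This gives (15), and shows that $R<\infty$ almost surely.

Let $\vartheta>p$. Consider all the walks if $R=T$, and only the first if $R=\tau_1$. On $\{R>t\}$ they are at least $-C\sqrt t$ at time $t$. On $\{m<R<\infty\}$ one of them is below $C\sqrt j$ at some time $j>m$.

Once $m/t$ exceeds a large constant, this requires $W_j-W_t\le\varepsilon(j-t)/2$ for some $j>m$. By Hoeffding's lemma and the maximal inequality for nonnegative supermartingales, that has probability at most $e^{-\varepsilon^2(m-t)/2}$ for each walk. The Markov property at $t$ and (13) now give (15). For bounded $m/t$, (13) alone suffices.

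**Step 4: upper bounds.** By (13), (15) and Karamata's theorem,
$$\mathbb P_\vartheta(R=\infty)\le CQ(t),\qquad\mathbb E_\vartheta[R;R<\infty]=\sum_{m\ge0}\mathbb P_\vartheta(m<R<\infty)\le CtQ(t).$$
In particular $\mathbb P_\vartheta(R<\infty)\to1$, so conditioning on this event does not change the order of the expectation.

**Step 5: lower bounds.** For $\vartheta>p$ and an integer $M\ge1$, monotonicity of $f_m$ and (15) give
$$\mathbb P_\vartheta(T=\infty)\ge Q(Mt)-CQ(t)e^{-M/C}.$$
Since $Q(Mt)\sim M^{-\eta_n/2}Q(t)$, a large fixed $M$ yields $\mathbb P_\vartheta(T=\infty)\ge Q(t)/C$.

Still for $\vartheta>p$, Step 1 shows that the likelihood ratio at time $T$ is at least $1/C$ on $\{t<T\le2t\}$. Hence
$$\mathbb P_\vartheta(t<T\le2t)\ge\frac{Q(t)-Q(2t)}C\asymp Q(t).$$
For $\vartheta<p$, (14) and the locally uniform convergence of $F_t$ to a positive limit give $\mathbb P_\vartheta(t<T<\infty)\ge Q(t)/C$. In both cases $\mathbb E_\vartheta[T;T<\infty]\ge tQ(t)/C$. With Step 4 and Theorem 3(ii), this proves (i).

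Finally, $\tau_i\ge T$, and on $\{T<\infty\}$ some agent quits at time $T$. By symmetry,
$$\mathbb P_\vartheta(\tau_i=\infty)\ge\mathbb P_\vartheta(T=\infty),\qquad q\ge\mathbb E_\vartheta[\tau_i;\tau_i<\infty]\ge\tfrac1n\,\mathbb E_\vartheta[T;T<\infty].$$
This proves (iii). Together with Step 4 for $R=\tau_1$, it proves (ii). ∎
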